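# On the stability of dual-rail feedback networks: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system can be implemented chemically by storing each signal as the difference of two concentrations that annihilate each other. Paulino, Foo, Kim and Bates classified the stability of the resulting mass action networks when the linear design is stable. We give a short elementary proof of their classification. Unforced cascades in which every species degrades are globally exponentially stable, by a linear comparison. With matched dual rates and bounded inputs, all concentrations are bounded. This follows from one scalar inequality, which also shows that at positive times they exceed the least values needed to store the signals by $O(\eta^{-1/2})$, where $\eta$ is the annihilation rate. With feedback and mismatched rates stability can fail, as an explicit exponential solution shows. We also replace the numerical evidence for instability of a proportional-integral (PI) loop by a hand calculation, for a family of designs close to the stability boundary.

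## 1 Introduction

DNA strand displacement can approximate the kinetics of a prescribed chemical reaction network (CRN) [2], which makes CRNs a convenient design language for molecular controllers. Control signals take both signs, whereas concentrations do not. The dual-rail construction therefore assigns two species to each signal and reads the signal as their difference. Catalysis, degradation and annihilation then suffice to implement linear input/output (I/O) systems [3]. Annihilation is also used in dual-rail encodings of polynomial differential equations [4].

A stable difference says little by itself about the two concentrations behind it. Following a robustness study [5], Paulino, Foo, Kim and Bates [1] examined this gap. Their main result, collected in the final table of [1], concerns networks with stable I/O dynamics and has three parts.

- **(A)** An unforced cascade is globally asymptotically stable at the origin. This remains true for mismatched dual rates if every species degrades [1, Propositions 3 and 5].
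- **(B)** With matched rates and bounded inputs, the concentrations are bounded even under feedback, and are scaled down by faster annihilation. Positive unforced equilibria can occur [1, Propositions 2 and 4].
- **(C)** With feedback and mismatched rates, the network can be unstable [1, Section 6].

In [1], part (A) uses the diagonal Lyapunov theorem for Metzler matrices. Part (B) derives a nonlinear system for the sums of the rails and applies a Lyapunov function and norm estimates to it. Part (C) rests on numerically computed eigenvalues and simulations of a PI loop with ten species. The closest other result is due to Cardelli, Tribastone and Tschaikowski [6, Proposition 2]: for matched rates and constant inputs, bounded differences imply bounded rails. That statement does not address the annihilation rate or mismatch.

Here we prove (A) and (B) directly in the concentrations. For (A) we discard the annihilation terms. For (B) we follow the *smaller* concentration in each pair, whose square is a lower bound for the product of the two. Part (C) follows from an explicit solution with two signals. These are Propositions 2–4. Since the example for (C) in [1] is a negative feedback PI loop at a positive equilibrium, Proposition 5 proves instability in that setting too.

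The tools, comparison and first-contact arguments, are classical [7]. Differential inequalities were also used recently to prove boundedness for a different annihilation network, the antithetic controller [8]. No result of [1] is assumed.

### 1.1 Notation and preliminaries

Vector inequalities and the product $\circ$ are entrywise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if its eigenvalues have negative real parts. A linear system with a Hurwitz matrix has bounded solutions for bounded inputs, and exponentially decaying solutions for zero input.

Section 6 uses Lyapunov's indirect method [9, Chapter 4]. An equilibrium of a smooth system is locally exponentially stable if its Jacobian is Hurwitz, and unstable if the Jacobian has an eigenvalue with positive real part.

## 2 Representation of linear systems with dual-rail networks

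We use the model of [1]. For $j=1,\dots,N$, the signal $p_j=x_j^+-x_j^-$ is stored in species $X_j^+$ and $X_j^-$, which annihilate at rate $\eta>0$. Mass action gives

$$
\dot x^\pm=A_1^\pm x^\pm+A_2^\mp x^\mp+B_1^\pm r^\pm-\eta\,x^+\circ x^- . \tag{1}
$$

The matrices $A_1^\pm$ are Metzler, and their diagonal entries are the negatives of the degradation rates. The matrices $A_2^\pm\ge0$ have zero diagonal, and $B_1^\pm\ge0$. Every catalysis and degradation reaction occurs on both rails, possibly at different rates. Throughout, the initial concentrations are nonnegative, and the inputs $r^\pm$ are nonnegative and piecewise continuous.

**Definition 1.** The parameterisation is *symmetrical* if $A_1^+=A_1^-$, $A_2^+=A_2^-$ and $B_1^+=B_1^-$. For any parameterisation, the *I/O matrix* is

$$
A_p=\tfrac12\left(A_1^++A_1^--A_2^+-A_2^-\right),
$$

denoted $\mathbf R_{11}$ in [1]. The I/O dynamics are *stable* if $A_p$ is Hurwitz.

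**Definition 2.** The *signal graph* has an edge $i\to j$ when the species of pair $i$ catalyse the production of those of pair $j$. The network is a *cascade* if this graph has no directed cycle.

## 3 Dynamics of the network

Stacking the two rails, we write (1) as

$$
\dot x=Ax+Br-\eta\,(Px)\circ x, \tag{2}
$$

where $A$ is Metzler, $B\ge0$, and $P$ exchanges $x^+$ and $x^-$. Neither lemma in this section requires symmetry or stability.

### 3.1 Annihilation can only lower the concentrations

**Lemma 1.** *Let $\dot y=Ay+Br$ with $y(0)=x(0)$. The solution of (2) exists for all $t\ge0$ and satisfies $0\le x\le y$.*

**Proof.** A system $\dot z=M(t)z+w(t)$, with $M$ continuous and Metzler and $w\ge0$, preserves $z\ge0$. Indeed, on a compact interval choose $k$ with $M+kI\ge0$. All Picard iterates for $e^{kt}z$ are then nonnegative.

Taking $z=x$, $M=A-\eta\operatorname{diag}(Px)$ and $w=Br$ gives $x\ge0$. Taking $z=y-x$, $M=A$ and $w=\eta(Px)\circ x$ gives $x\le y$. These bounds exclude escape in finite time. ∎

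### 3.2 The signals control the smaller rail

Put $m_j=\min(x_j^+,x_j^-)$, so that

$$
x_j^\pm=\max(\pm p_j,0)+m_j . \tag{3}
$$

The first term is the least concentration that can store $p_j$, and $m_j$ is the excess. Fix $a>0$ such that the off-diagonal entries of each row of $A$ sum to at most $a$.

**Lemma 2.** *If $\|p(t)\|\le L$ and $\|Br(t)\|\le b$ for all $t\ge0$, then for every $j$ and every $t>0$,*

$$
m_j(t)<\rho(t):=\frac a\eta+\sqrt{\frac{aL+b}{\eta}}+\frac1{\eta t}. \tag{4}
$$

**Proof.** The inequality holds for small $t$. If it ever fails, there is a first time $\tau>0$ at which $m_j=\rho$ for some $j$. At that time every concentration is at most $\rho+L$ by (3), and $x_j^+x_j^-\ge\rho^2$. Hence the left derivatives at $\tau$ satisfy, for both signs,

$$
\dot x_j^\pm\;\le\;a(\rho+L)+b-\eta\rho^2\;<\;aL+b-\eta\Big(\rho-\frac a\eta\Big)^2\;\le\;-\frac1{\eta\tau^2}\;=\;\dot\rho .
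$$

The strict inequality is equivalent to $\rho>a/\eta$, and the next one drops the cross term of the square.

Thus both functions $x_j^\pm-\rho$ are nonnegative at $\tau$ and have negative left derivatives there. Both are therefore positive just before $\tau$, which contradicts the choice of $\tau$. ∎

## 4 Equilibria of the network

The following observations correspond to [1, Proposition 2].

**Proposition 1.** *Let $r=0$.*

1. *The equilibria at annihilation rate $\eta$ are those at rate $1$, divided by $\eta$.*
2. *If $A\mathbf 1=\mathbf 1$, then $\mathbf 1/\eta$ is an equilibrium.*
3. *If the signal graph is strongly connected, a nonzero equilibrium $x\ge0$ has $x_j^++x_j^->0$ for every $j$.*

**Proof.** The first two statements follow by substitution in (2). For the third, suppose that pair $j$ is absent at an equilibrium. Its two equations then contain only nonnegative production terms, which must vanish. So pair $i$ is absent whenever $i\to j$, and strong connectivity gives $x=0$. ∎

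Section 6 gives feedback networks, both symmetrical and asymmetrical, with stable I/O dynamics and $A\mathbf 1=\mathbf 1$. Positive equilibria therefore occur in both cases.

## 5 Stability

### 5.1 Cascades are stable when every species degrades

**Proposition 2.** *Consider a cascade, symmetrical or not, with all degradation rates positive. For $r=0$, the origin is globally exponentially stable in the nonnegative orthant. Bounded inputs give bounded concentrations. The condition on degradation holds for every symmetrical cascade with stable I/O dynamics.*

**Proof.** Number the signals so that $i\to j$ implies $i<j$. In the order $x_1^+,x_1^-,x_2^+,x_2^-,\dots$, the matrix $A$ is triangular with negative diagonal, hence Hurwitz. The first two claims follow from $0\le x\le y$ in Lemma 1.

In a symmetrical cascade $A_p$ is triangular, and its eigenvalues are the negatives of the degradation rates. This gives the last claim. ∎

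### 5.2 Stable I/O dynamics bound a symmetrical network

**Proposition 3.** *Suppose that the parameterisation is symmetrical, $A_p$ is Hurwitz, and $\|Br(t)\|\le b$ for all $t$. Then $p$ does not depend on $\eta$, the number $L=\sup_{t\ge0}\|p(t)\|$ is finite, and $x$ is bounded. Moreover,*

$$
0\le x_j^\pm(t)-\max(\pm p_j(t),0)<\frac a\eta+\sqrt{\frac{aL+b}{\eta}}+\frac1{\eta t}\qquad(t>0). \tag{5}
$$

*If $r=0$, then $p\to0$ exponentially and $\limsup_{t\to\infty}\|x(t)\|\le a/\eta$.*

**Proof.** Subtracting the two equations (1) gives

$$
\dot p=A_pp+B_1^+(r^+-r^-),
$$

which proves the claims about $p$. Lemma 2 and (3) give (5). This bounds $x$ on $[1,\infty)$, and $x$ is continuous on $[0,1]$.

If $r=0$, take $b=0$ and apply (5) from a later initial time $t_0$. The corresponding $L$ tends to zero as $t_0\to\infty$, which gives the last claim. ∎

**Remark 1.** Estimate (5) makes the scaling in (B) precise. By (3), only the excess $m_j$ can be removed by annihilation. All of it is removed as $\eta\to\infty$, uniformly on $[t_0,\infty)$ for each $t_0>0$. The order $\eta^{-1/2}$ cannot be improved in general: the network $\dot x^\pm=1-x^\pm-\eta x^+x^-$ has the equilibrium $x^\pm=2/(1+\sqrt{1+4\eta})$.

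### 5.3 Feedback with mismatched rates can be unstable

**Proposition 4.** *There are feedback networks with stable I/O dynamics, positive degradation rates and arbitrarily small relative mismatch which, for every $\eta>0$, have unbounded unforced solutions starting arbitrarily close to the origin.*

**Proof.** For $0<\delta<1/3$, put $\gamma^\pm=1-\delta\pm2\delta$ and consider

$$
\dot x_1^\pm=\gamma^\pm x_2^\pm-x_1^\pm-\eta x_1^+x_1^-,\qquad
\dot x_2^\pm=\gamma^\pm x_1^\pm-x_2^\pm-\eta x_2^+x_2^- .
$$

The eigenvalues of $A_p$ are $-\delta$ and $-2+\delta$. For every $\theta>0$, the functions $x^+=\theta e^{\delta t}\mathbf 1$ and $x^-=0$ form a solution. ∎

This proves (C). The example uses positive feedback and leaves one rail empty. The next section shows that instability needs neither feature.

## 6 Analysis of a PI feedback system

Consider the unforced PI loop of [1, Example 1], with the following rates:

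$$
\begin{aligned}
\dot x_1^\pm&=2x_5^\mp-x_1^\pm-\eta x_1^+x_1^- &&\text{(error)}\\
\dot x_2^\pm&=2x_1^\pm-x_2^\pm-\eta x_2^+x_2^- &&\text{(gain)}\\
\dot x_3^\pm&=x_1^\pm-\eta x_3^+x_3^- &&\text{(integrator)}\\
\dot x_4^\pm&=2x_2^\pm+2x_3^\pm-3x_4^\pm-\eta x_4^+x_4^- &&\text{(sum)}\\
\dot x_5^\pm&=(c\pm\delta)x_4^\pm-(c-1\pm\delta)x_5^\pm-\eta x_5^+x_5^- &&\text{(plant).}
\end{aligned} \tag{6}
$$

Call this network $\Sigma(c,\delta)$. Only the two plant rates are mismatched, and $A_p$ does not depend on $\delta$. The rates are chosen so that $A\mathbf 1=\mathbf 1$. Thus $x^*=\mathbf 1/\eta$ is an equilibrium for all $c$ and $\delta$, and no nonlinear equation has to be solved.

**Proposition 5.** *Let $\delta>0$ be sufficiently small and put $c=6+\delta^3$. Then $A_p$ is Hurwitz. For every $\eta>0$, the positive equilibrium $x^*$ is locally exponentially stable for the symmetrical network $\Sigma(c,0)$ and unstable for $\Sigma(c,\delta)$.*

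**Proof.** *Step 1: a scalar eigenvalue equation.* Let $u$ and $v$ be the difference and the sum of the deviations of the two rails from $x^*$, as in the rotated coordinates of [1]. The annihilation term of pair $j$ linearises to $-v_j$. It cancels in $\dot u_j$ and contributes $-2v_j$ to $\dot v_j$, whatever the value of $\eta$.

For a mode $e^{st}$, the first four lines of (6) therefore give $u_4=-K(s)u_5$ and $v_4=K(s+2)v_5$, where

$$
K=\frac nd,\qquad n(s)=4(3s+1),\qquad d(s)=s(s+1)^2(s+3).
$$

With $U=u_5-u_4$ and $V=v_5-v_4$, the last line gives

$$
(s-1)u_5+cU+\delta V=0,\qquad (s+1)v_5+cV+\delta U=0 .
$$

Wherever the denominators are nonzero, $s$ is consequently an eigenvalue of the Jacobian if

$$
\big(c+f(s)\big)\big(c+g(s)\big)=\delta^2,\qquad
f(s)=\frac{s-1}{1+K(s)},\quad g(s)=\frac{s+1}{1-K(s+2)} . \tag{7}
$$

The same elimination gives the characteristic polynomial of $A_p$:

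$$
\chi_c=(s+c-1)\,d+c\,n=(d+n)(c+f).
$$

*Step 2: the marginal design.* At $c=6$,

$$
\chi_6(s)=(s^2+3)(s^3+10s^2+29s+8).
$$

The roots of the cubic have negative real parts by the Routh–Hurwitz criterion, since its coefficients are positive and $10\cdot29>8$. At $s_0=i\sqrt3$,

$$
(d+n)(s_0)=-8,\qquad \chi_6'(s_0)=-156-44s_0,\qquad |K(s_0+2)|=\frac{\sqrt{19}}{21}<\frac13 .
$$

All the denominators above are thus nonzero near $s_0$. Also $f(s_0)=-6$, and $|g(s_0)|<3$ because $|s_0+1|=2$. The nonzero numbers

$$
\alpha=f'(s_0)=\tfrac12\big(39+11\sqrt3\,i\big),\qquad \beta=6+g(s_0)
$$

both have arguments in $(-\pi/6,\pi/6)$. Hence $1/\alpha$ and $1/(\alpha\beta)$ have positive real parts.

*Step 3: moving the root.* Write $c=6+\varepsilon$ and replace $\delta^2$ in (7) by $\mu$. Since $\alpha\beta\ne0$, the implicit function theorem gives a root

$$
\lambda(\varepsilon,\mu)=s_0-\frac{\varepsilon}{\alpha}+\frac{\mu}{\alpha\beta}+O(\varepsilon^2+\mu^2).
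$$

For small $\delta>0$, it follows that

$$
\operatorname{Re}\lambda(\delta^3,0)<0<\operatorname{Re}\lambda(\delta^3,\delta^2).
$$

The second inequality proves instability for $\Sigma(c,\delta)$.

Since $c+g\neq0$ near $s_0$, the number $\lambda(\delta^3,0)$ and its conjugate are roots of $\chi_c$. The other three roots remain close to those of the cubic. So $A_p$ is Hurwitz.

Finally, the Jacobian of $\Sigma(c,0)$ is block diagonal in $(u,v)$. One block is $A_p$. The other is Metzler with all row sums equal to $-1$, so its Gershgorin discs lie in $\operatorname{Re}s\le-1$. This Jacobian is therefore Hurwitz. ∎

**Remark 2.** In Propositions 4 and 5, the design approaches its stability boundary as the mismatch shrinks. In Proposition 5 the design has to depend on the mismatch, because an equilibrium with a fixed Hurwitz Jacobian persists and stays stable under small enough changes of the rates. The rates in (6) differ from those simulated in [1].

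## 7 Conclusions

For dual-rail networks with stable I/O dynamics, we have recovered the classification of [1]:

| Rates | Cascade | With feedback |
|---|---|---|
| Symmetrical | Unforced origin globally exponentially stable (Proposition 2) | Bounded for bounded inputs, with excess scaled down by $\eta$ (Proposition 3); positive equilibrium possible (Proposition 5) |
| Asymmetrical | The same, if every species degrades (Proposition 2) | Unbounded solutions possible (Proposition 4); unstable positive equilibrium possible (Proposition 5) |

The stability and boundedness guarantees need only a linear comparison and the scalar inequality of Lemma 2. Both counterexamples can be checked by hand. All statements concern the mass action model (1), and we make no claim about the finite-fuel strand displacement models simulated in [1].
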